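\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}
\newproof{pot}{Proof of Theorem \ref{th:main}, (iii) $\Rightarrow$ (iv)}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Hcl}{\mathcal{H}^{cl}_\tau}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{{\bf Reset control systems: simultaneous stabilization with the time-regularized zero-crossing resetting law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The families of plants that can be stabilized by one reset controller, with a zero-crossing resetting law and time regularization, are characterized. The plants are linear, single-input single-output, strictly proper, stabilizable and detectable, have nonzero transfer functions, and range over a compact set of realizations. The controller order, the number of reset states and the minimum dwell-time are free. It is shown that a stabilizing reset controller exists if and only if every two plants of the family have a common linear time-invariant stabilizer. In that case each sufficiently small dwell-time admits a controller, depending on it, that gives exponential input-to-state stability. In particular, every interval plant in this class can be stabilized, and the gain margin can be made arbitrarily large.
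\end{abstract}

\end{frontmatter}

{\em Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the supremum norm of a signal, or of a transfer function on $\mathbb{C}_+=\{s:\re s\geq 0\}$. $\mathcal{S}$ is the ring of real proper rational functions without poles in $\mathbb{C}_+$. The convex hull is written $\co$, the imaginary unit is $\mathrm{j}$, and $\partial=d/dt$. A matrix is Hurwitz (Schur) if its eigenvalues have negative real part (modulus less than one). For a single-input single-output system $P=(A,B,C)$, $\delta_P(s)=\det(sI-A)$ and $\nu_P(s)=\delta_P(s)C(sI-A)^{-1}B$.

\section{Introduction}

A reset controller is a linear filter in which some states are set to zero at certain events. In its first form, due to Clegg (\cite{Clegg}), the events are the zero crossings of the error. Horowitz and coworkers (\cite{KH,HR}) applied the idea to plants with large parameter uncertainty, with the aim of escaping the restrictions of linear time-invariant (LTI) feedback. It has since been shown that resets can beat overshoot bounds obeyed by all LTI controllers (\cite{Beker01,Zhao}), and there is a large literature on stability conditions and design methods (\cite{Beker04,BBbook,NTZ,Prieur,Hosseini}). However, it does not appear to be known how much plant uncertainty such controllers can tolerate.

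This work answers that question for the time-regularized model of Ba\~nos and Barreiro (\cite{BB}). Their stability analysis assumes that the time to the next reset is bounded whenever the base system is not stable, because resets cannot help unless they occur. A designer has to secure this for all the plants at once, through the error signal alone. It turns out that this is the only obstacle. Consider a compact family of strictly proper, stabilizable and detectable single-input single-output plants with nonzero transfer functions, and let the controller dimensions and the minimum dwell-time be free. The main result, Theorem \ref{th:main}, says that {\em one reset controller can stabilize the whole family if and only if every two of its plants can be stabilized by one LTI controller}.

This should be compared with what is known for two other classes of controllers. For LTI controllers, the case of two plants is decided by a sign condition on the positive real axis (\cite{YBL,VV}). Larger families behave differently. The gain margin of an unstable and nonminimum phase plant is in general bounded (\cite{Tannenbaum}), and for three plants there is no test made of finitely many rational operations and sign tests (\cite{BG}). Blondel, Gevers, Mortini and Rupp (\cite{BGMR}) studied the weaker problem of keeping the closed-loop poles off the positive real axis. They related it to interlacing conditions, and proved that its solvability does not imply LTI stabilizability. Here it is shown that this weaker problem decides stabilizability by reset control.

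Controllers with a clock are not subject to these limits (\cite{KPT,Kabamba,FG}). The closest work is that of Miller (\cite{Miller}, see also \cite{LuoMiller}), whose periodic controllers handle compact sets of plants by probing the plant and using polynomial approximation. Nonlinear dynamic state feedback also stabilizes compact sets of stabilizable discrete-time systems (\cite{Shakouri}). These results do not apply to the zero-crossing law, where the timer can forbid a jump but can never cause one. The main new step is a linear mechanism by which the controller forces the error to cross zero at the instants it needs, and which starts from any initial state.

\subsection{Background: Hybrid dynamical systems}
Solutions are understood as in \cite{GST}, and as in \cite{CaiTeel} when there are inputs. They are functions of a hybrid time $(t,j)$, where $j$ counts the jumps. The flow equation and the flow condition hold for almost every $t$ between jumps, and the jump condition holds at every jump. Where both conditions hold there may be several solutions, and stability statements refer to all of them. Inputs are measurable and bounded.

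\subsection{Organization of the manuscript}
Section 2 describes the reset control system, states the main result and proves its necessity part. Section 3 constructs the reset controller, and Section 4 proves that it is stabilizing. Section 5 derives consequences for interval plants, gain margins and decay rates, with examples.

\section{The reset control system with an uncertain plant}

A plant $P=(A_p,B_p,C_p)$ of order $n_p$, with scalar control $v$ and scalar error $e$, is given by
\begin{equation}
\dot{\x}_p=A_p\x_p+B_p(v+w_2),\qquad e=w_1-C_p\x_p .
\end{equation}
In the input $\w=(w_1,w_2)$, $w_1$ collects the reference and the measurement noise, and $w_2$ is a disturbance. Throughout, a {\em reset controller} is a system of the form introduced in \cite{BB},
\begin{equation}
R:\left\{
\begin{array}{ll}
\dot{\x}_r=A_r\x_r+B_re,\quad \dot q=0,\quad \dot\tau=1, & \text{ if } qe\leq 0 \text{ or } \tau\leq\tau_m,\\[1mm]
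\x_r^+=A_\rho\x_r,\quad q^+=-q,\quad \tau^+=0, & \text{ if } qe\geq 0 \text{ and } \tau\geq\tau_m,
\end{array}\right.
\label{eq:R}
\end{equation}
with output $v=C_r\x_r+D_re$. Here $A_\rho=\mathrm{diag}(I,0)$, $q\in\{1,-1\}$ detects the zero crossings, $\tau\geq0$ is a timer, and $\tau_m>0$ is the minimum dwell-time. The LTI system $(A_r,B_r,C_r,D_r)$ is the {\em base controller}. The closed loop $\Hcl$ has state $(\x,q,\tau)$, with $\x=(\x_p,\x_r)$, and its flow matrix is denoted by $A$. Global asymptotic stability refers to the set $\mathcal{A}_0=\{\mathbf{0}\}\times\{1,-1\}\times[0,\infty)$, with $\w=0$. All initial states are allowed, including those in which the reset states are not at rest.

\subsection{Closed-loop solutions and the real axis obstruction}
Let $t_1,t_2,\ldots$ be the jump instants of a solution, and let $t_0=0$. Three properties follow from \eqref{eq:R}:
\begin{enumerate}
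\item[(S1)] $t_{k+1}-t_k\geq\tau_m$ for $k\geq1$.
\item[(S2)] On the flow interval that starts at $t_k$, $q$ is constant and $qe\leq0$ for almost every $t>t_k+\tau_m$.
\item[(S3)] Multiplying $\x$ and $\w$ by a positive constant gives another solution.
\end{enumerate}
For $\w=0$, maximal solutions are defined for all $t\geq0$. This is due to (S1), to the linearity of the flow, and to the fact that the closed flow and jump sets cover the state space.

A family $\mathcal{P}$ of plants of the same order is called {\em admissible} if it is a compact set of triples, and each plant is stabilizable and detectable and has a nonzero transfer function. The conditions on each plant mean that $\nu_P\not\equiv0$ and that $\nu_P$ and $\delta_P$ have no common root in $\mathbb{C}_+$. Plants of lower order can be included by adding decoupled stable states. For real $\sigma$, define the compact set
\begin{equation}
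\mathcal{V}(\sigma)=\{(\nu_P(\sigma),\delta_P(\sigma)):P\in\mathcal{P}\}\subset\mathbb{R}^2 .
\end{equation}

\begin{proposition}\label{pr:nec}
Assume that $\mathbf{0}\in\co\mathcal{V}(\sigma)$ for some real $\sigma$. Then for every base controller there is a plant in $\mathcal{P}$ for which $A$ has a real eigenvalue $\lambda\geq\sigma$. For this plant and $\w=0$, $\Hcl$ has a solution without jumps such that $\x(t,0)=e^{\lambda t}\x_0$, $\x_0\neq\mathbf{0}$.
\end{proposition}

\begin{proof}
Write the transfer function of the base controller as $\nu_R/\delta_R$, with $\delta_R=\det(sI-A_r)$. Then $\det(sI-A)=\nu_R\nu_P+\delta_R\delta_P$. A convex combination of these monic polynomials vanishes at $\sigma$. Thus one of them is nonpositive at $\sigma$, and has a real root $\lambda\geq\sigma$. For a real eigenvector $\x_0$, the error along $e^{\lambda t}\x_0$ does not change sign. Hence $qe\leq0$ for all $t$, for a suitable initial value of $q$. $\Box$
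\end{proof}

\subsection{Stabilizable families of plants}

\begin{theorem}\label{th:main}
For an admissible family $\mathcal{P}$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] There is a reset controller, with some $\tau_m>0$, such that $\mathcal{A}_0$ is globally asymptotically stable for $\Hcl$, for every $P\in\mathcal{P}$.
\item[(ii)] For every two plants in $\mathcal{P}$ there is a proper LTI controller that internally stabilizes both.
\item[(iii)] $\mathbf{0}\notin\co\mathcal{V}(\sigma)$ for every $\sigma\geq0$.
\item[(iv)] There is $\tau^\star>0$ such that, for each $\tau_m\in(0,\tau^\star]$, there are a reset controller with minimum dwell-time $\tau_m$ and constants $\gamma,\alpha>0$ for which
\begin{equation}
\|\x(t,j)\|\leq\gamma e^{-\alpha t}\|\x(0,0)\|+\gamma\|\w\|_\infty
\label{eq:iss}
\end{equation}
holds along every solution to $\Hcl$, for every $P\in\mathcal{P}$.
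\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i), and (i) implies (iii) by Prop. \ref{pr:nec}.

(ii) $\Rightarrow$ (iii). Suppose that (iii) fails. The set of $\sigma\geq0$ with $\mathbf{0}\in\co\mathcal{V}(\sigma)$ is closed. It is bounded, because all the $\delta_P(\sigma)$ are positive for large $\sigma$. Let $\sigma^\star$ be its largest element. For each $\sigma>\sigma^\star$, some unit vector has a positive inner product with all points of $\mathcal{V}(\sigma)$. Taking a limit of such vectors shows that $\mathcal{V}(\sigma^\star)$ lies in a closed half-plane bounded by a line through $\mathbf{0}$. A convex combination equal to $\mathbf{0}$ can only use points on that line. By admissibility these points are nonzero, so two of them lie on opposite sides of $\mathbf{0}$. By Prop. \ref{pr:nec}, applied to the two corresponding plants, (ii) fails.

(iii) $\Rightarrow$ (ii). Take $P_1,P_2\in\mathcal{P}$ with different transfer functions, since otherwise any stabilizer of $P_1$ serves. Let $(N_i,D_i)=(\nu_{P_i},\delta_{P_i})/(s+1)^{n_p}$, and choose $X,Y\in\mathcal{S}$ with $XN_1+YD_1=1$. The criterion of \cite{YBL,VV} states that a common stabilizer exists if and only if $U=XN_2+YD_2$ has the same sign at all the zeros of $D_1N_2-N_1D_2$ in $[0,\infty]$. The stabilizer is proper because the plants are strictly proper. At a finite zero $\sigma$, $(N_2,D_2)$ is a multiple of $(N_1,D_1)$, with factor $U(\sigma)$. This factor is positive by (iii). Also $U(\infty)=1$, so the criterion holds.

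The remaining implication, (iii) $\Rightarrow$ (iv), is proved in Sections 3 and 4. $\Box$
\end{proof}

\section{From periodic controllers to reset controllers}

The controller has three parts. An LTI loop removes the real unstable eigenvalues, so that a solution which stops crossing zero must decay. An impulsive controller stabilizes all the plants, provided that it jumps periodically. Finally, a bank of oscillators forces the zero crossings that make the jumps almost periodic.

\subsection{Removing the real unstable eigenvalues}
The first step solves the real axis problem of \cite{BGMR} for a compact family, taking care not to create unstable hidden modes.

\begin{proposition}\label{pr:inner}
Let $\mathcal{P}$ be admissible and satisfy (iii). There is a proper LTI controller $K_0$ such that the systems $P_0$ from $u$ to $e$, obtained by setting $v=K_0e+u$ and $\w=0$, form an admissible family and have no eigenvalue in $[0,\infty)$.
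\end{proposition}

\begin{proof}
The functions $(\hat\nu_P,\hat\delta_P)=(\nu_P,\delta_P)/(s+1)^{n_p}$ are polynomials in $\theta=1/(s+1)$, with value $(0,1)$ at $\theta=0$. By (iii) and strict separation, for each $\theta\in[0,1]$ there are numbers $a,b$ with
\begin{equation}
a\,\hat\nu_P(\theta)+b\,\hat\delta_P(\theta)>0\quad\text{for all }P\in\mathcal{P}.
\label{eq:sep}
\end{equation}
By compactness the same numbers serve for nearby $\theta$. A partition of unity then gives continuous functions $a(\theta),b(\theta)$ that satisfy \eqref{eq:sep} on $[0,1]$. By uniform approximation $b$ may be taken to be a polynomial, and necessarily $b(0)>0$. Write $b=b_1b_2$, where $b_1(0)=1$, all the roots of $b_1$ are in $(0,1]$, and $b_2>0$ on $[0,1]$. For a polynomial $a_1$ close enough to $a/b_2$, the pair $(a_1,b_1)$ also satisfies \eqref{eq:sep}.

Let $l=\max\{\deg a_1,\deg b_1\}$, $\nu_0=(s+1)^la_1(\theta)$ and $\delta_0=(s+1)^lb_1(\theta)$. Then $\delta_0$ is monic of degree $l$, and all its roots are real. Let $K_0$ realize $\nu_0/\delta_0$ with characteristic polynomial $\delta_0$. It results that
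\[
\delta_{P_0}=\nu_0\nu_P+\delta_0\delta_P,\qquad \nu_{P_0}=-\delta_0\nu_P\not\equiv0,
\]
and $\delta_{P_0}>0$ on $[0,\infty)$. A common root of $\delta_{P_0}$ and $\nu_{P_0}$ in $\mathbb{C}_+$ would not be real, so it would not be a root of $\delta_0$. It would then be a root of both $\nu_P$ and $\delta_P$, which is impossible. Compactness is clear. $\Box$
\end{proof}

Let $n_0$ be the order of $P_0$, and put $m=n_0+2$. The error is passed through an LTI filter of order $m$, giving $y=(s+1)^{-m}e$. Neither $K_0$ nor this filter will be reset. The cascade is
\begin{equation}
\dot{\x}_g=A_g\x_g+B_gu+B_w\w,\qquad y=C_g\x_g,\qquad e=C_e\x_g+w_1 .
\label{eq:G}
\end{equation}
The systems $G=(A_g,B_g,C_g)$ form an admissible family $\mathcal{G}$. The pair $(A_g,C_e)$ is detectable, and $A_g$ has no eigenvalue in $[0,\infty)$. The numbers $c_i=C_eA_g^{i-1}B_g$ are the Markov parameters of $P_0$, so $c_1,\ldots,c_{n_0}$ are not all zero. By compactness there is $c_\star>0$ such that, for all the plants,
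\begin{equation}
\max_{1\leq i\leq n_0}|c_i|\geq c_\star,\qquad\text{while}\qquad C_gA_g^{i-1}B_g=0,\quad 1\leq i\leq m .
\label{eq:markov}
\end{equation}

\subsection{A controller with periodic jumps}
In this subsection $\mathcal{G}$ may be any admissible family, of order $n$, and $\w=0$. Let $M=2n$ and $\p=(p_1,\ldots,p_M)$, with $p_i=C_gA_g^{i-1}B_g$. This vector determines the transfer function of $G$. The next two propositions follow the idea of \cite{Miller}: a controller that is polynomial in $\p$ can be emulated without knowing $\p$, because the plant itself can perform the multiplications. Proofs are given since a particular controller structure is needed later.

\begin{proposition}\label{pr:sched}
There are a Hurwitz matrix $\Lambda$, vectors $L_1,L_2$, and a row $K(\p)$ of polynomials in $\p$, such that the controller
\begin{equation}
\dot\zeta=\Lambda\zeta+L_1u+L_2y,\qquad u=K(\p)\zeta
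\label{eq:sched}
\end{equation}
gives a Hurwitz closed-loop matrix $A_K$ for every $G\in\mathcal{G}$.
\end{proposition}

\begin{proof}
Let $\vartheta_G$ be the monic Hurwitz polynomial with
\[
\vartheta_G(s)\vartheta_G(-s)=\nu_G(s)\nu_G(-s)+\delta_G(s)\delta_G(-s).
\]
The right side has no imaginary roots, so $\vartheta_G$ exists and depends continuously on $G$. Thus $(N,D)=(\nu_G,\delta_G)/\vartheta_G$ is continuous in $G$ for the norm $\|\cdot\|_\infty$. A common factor of $\nu_G$ and $\delta_G$ is Hurwitz and divides $\vartheta_G$. Hence $(N,D)$ depends only on the transfer function, that is, on $\p$. Since $\mathcal{G}$ is compact, $G\mapsto\p$ is a quotient map onto a compact set $\mathcal{M}$, and $(N,D)$ is continuous on $\mathcal{M}$.

At a given point of $\mathcal{M}$, take $X,Y\in\mathcal{S}$ with $XN+YD=1$. Then $W=Y-1$ is strictly proper. Replacing $X$ by $X/(1+\varepsilon s)$ makes it strictly proper too, and changes $XN$ by at most $\varepsilon\|sXN\|_\infty$. Therefore $\mathcal{M}$ has a finite open cover, with strictly proper $W_i,X_i\in\mathcal{S}$ such that $\|D+W_iD+X_iN-1\|_\infty<1/2$ on its $i$-th member. Let the polynomials $\varrho_i(\p)$ approximate a subordinate partition of unity so closely that
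\begin{equation}
Q:=D+\sum_i\varrho_i(\p)(W_iD+X_iN)\quad\text{satisfies}\quad\|Q-1\|_\infty<1\ \text{ on }\mathcal{M}.
\end{equation}
Let $(\Lambda,L_1,L_2)$ be a stable realization of all the signals $W_iu+X_iy$, and let $K(\p)\zeta$ be their combination with weights $-\varrho_i(\p)$. Then $\det(sI-A_K)=\det(sI-\Lambda)\,\vartheta_G\,Q$, which has no roots in $\mathbb{C}_+$. $\Box$
\end{proof}

Now consider a sampled-data controller with period $h$, given by a square matrix $F$, a row function $b$ and a column function $g$:
\begin{equation}
u(kh+t)=b(t)\xi_k\quad(0\leq t<h),\qquad \xi_{k+1}=F\xi_k+\int_0^hg(t)\,y(kh+t)\,dt .
\label{eq:sd}
\end{equation}
The transition matrix of $(\x_g(kh),\xi_k)$ is
\begin{equation}
\Phi_G(F,b,g)=\begin{pmatrix}e^{A_gh}&e^{A_gh}\Gamma(b)\\ \Theta(g)&F+\Psi(g,b)\end{pmatrix},
\end{equation}
where $\Gamma(b)=\int_0^he^{-A_gs}B_gb(s)\,ds$, $\Theta(g)=\int_0^hg(t)C_ge^{A_gt}\,dt$, and
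\[
\Psi(g,b)=\int_0^h\!\!\int_0^tg(t)\,C_ge^{A_g(t-s)}B_g\,b(s)\,ds\,dt .
\]

\begin{proposition}\label{pr:sd}
There is $h^\star>0$ such that, for each $h\in(0,h^\star]$, there are $F$ and continuous $b,g$ for which $\Phi_G(F,b,g)$ is Schur for every $G\in\mathcal{G}$.
\end{proposition}

\begin{proof}
({\em A discretization that uses $\p$.}) Write $K(\p)=\sum_\beta K_\beta\p^\beta$, where $\beta$ runs over all the multi-indices with $|\beta|\leq\deg K$. Introduce registers $\mathbf{r}=(\mathbf{r}_\beta)$ with the updates $\mathbf{r}_0^+=\zeta$ and, for $\beta\neq0$, $\mathbf{r}_\beta^+=p_i\mathbf{r}_{\beta'}$. Here $i$ is the first index with $\beta_i>0$, and $\beta'$ is obtained by lowering $\beta_i$ by one. In matrix form, $\mathbf{r}^+=T(\p)\mathbf{r}+E\zeta$. The matrix $T(\p)$ is nilpotent, each of its entries is $0$ or one of the $p_i$, and $(I-T)^{-1}E\zeta=(\p^\beta\zeta)_\beta$. Over one period, use
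\begin{equation}
u=\sum_\beta K_\beta\mathbf{r}_\beta,\qquad \zeta^+=\zeta+h(\Lambda\zeta+L_1u)+L_2\int_0^hy\,dt,\qquad \mathbf{r}^+=T(\p)\mathbf{r}+E\zeta .
\label{eq:ideal}
\end{equation}
In the variables $(\x_g,\zeta)$ and $\mathbf{r}-(I-T)^{-1}E\zeta$, the transition matrix is
\[
\begin{pmatrix}I+hA_K+O(h^2)&O(h)\\O(h)&T+O(h)\end{pmatrix},
\]
uniformly on $\mathcal{G}$. Suppose that it has an eigenvalue $\lambda$ with $|\lambda|\geq1$. For such $\lambda$, $(\lambda I-T)^{-1}$ is uniformly bounded. Eliminating the second block gives $\lambda=1+h\mu$, where $\mu$ is an eigenvalue of a matrix $A_K+O(h)$. By compactness, for small $h$ these $\mu$ lie in a fixed compact subset of the open left half-plane, and then $|\lambda|<1$. So the matrix is Schur on $\mathcal{G}$ for all $h$ up to some $h^\star$.

Fix such an $h$. Without the term $T(\p)\mathbf{r}$, \eqref{eq:ideal} is a controller \eqref{eq:sd} with $\xi=(\zeta,\mathbf{r})$ and constant data $(F,b_0,g_0)$, independent of $G$. It remains to produce that term.

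({\em Probes.}) Take a nonzero $\varphi\in C_c^\infty(0,1)$. The functions $\varphi,\varphi',\ldots,\varphi^{(M-1)},1,t,\ldots,t^{M-1}$ are linearly independent on $(0,1)$. Indeed, in a linear relation the polynomial part vanishes near $0$, and $\varphi$ solves no nontrivial linear differential equation with constant coefficients. Thus there are $\varphi_1,\ldots,\varphi_M\in C_c^\infty(0,1)$, orthogonal to all polynomials of degree less than $M$, such that $\int\varphi_i\varphi^{(M-l)}$ is $1$ for $l=i$ and $0$ for the other $l\in\{1,\ldots,M\}$.

To each entry of $T(\p)$ of the form $p_i$ assign its own instant $s_0\in(0,h)$ and the pair of pulses
\begin{equation}
\varepsilon^{-(i+1)/2}\varphi^{(M)}\Big(\frac{t-s_0}{\varepsilon}\Big),\qquad \varepsilon^{-(i+1)/2}\varphi_i\Big(\frac{t-s_0}{\varepsilon}\Big).
\end{equation}
Add the first one to the component of $b_0$ given by the column of the entry, and the second one to the component of $g_0$ given by its row. Call the results $b_\varepsilon,g_\varepsilon$. For small $\varepsilon$, different pairs are supported in disjoint subintervals of $(0,h)$.

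Every pulse is orthogonal to the polynomials of degree less than $M$. By Taylor's formula, its integral against a smooth function is $O(\varepsilon^{M+1-(i+1)/2})$, which tends to $0$. This covers the contributions of the pulses to $\Gamma$ and $\Theta$, and the terms of $\Psi$ that combine a pulse with $b_0$ or $g_0$. A term of $\Psi$ that combines pulses of different pairs is either zero or a product $\Theta\,\Gamma$, so it also tends to $0$. Finally, the two pulses of one pair contribute
\begin{align*}
\varepsilon^{1-i}\int_0^1\!\!\int_0^t\varphi_i(t)\,C_ge^{\varepsilon A_g(t-s)}B_g\,\varphi^{(M)}(s)\,ds\,dt
&=\varepsilon^{1-i}\Big(\sum_{l=1}^Mp_l\,\varepsilon^{l-1}\!\int_0^1\varphi_i\varphi^{(M-l)}+O(\varepsilon^M)\Big)\\
&=p_i+O(\varepsilon).
\end{align*}
All the estimates are uniform on $\mathcal{G}$. Hence $\Phi_G(F,b_\varepsilon,g_\varepsilon)$ converges uniformly to the transition matrix of \eqref{eq:ideal}. By compactness it is Schur on $\mathcal{G}$ for small $\varepsilon$. $\Box$
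\end{proof}

The controller \eqref{eq:sd} is next written as an impulsive system. It is also extended, so that its state can vanish before a jump only when no further control is needed.

\begin{proposition}\label{pr:imp}
For each $h\in(0,h^\star]$ there is an impulsive controller
\begin{equation}
\dot{\x}_c=A_c\x_c+B_cy,\qquad u=C_c\x_c,\qquad \x_c^+=R_c\x_c,
\label{eq:imp}
\end{equation}
with $A_c$ Hurwitz and $C_ce^{A_ct}B_c\equiv0$, that has the following property. For every $G\in\mathcal{G}$ and every strictly increasing, unbounded sequence of jump instants, $(\x_g,\x_c)\to\mathbf{0}$ in each of these two cases:
\begin{enumerate}
\item[(a)] from some jump on, all the intervals between jumps have length $h$;
\item[(b)] $\x_c(t''^-)=\mathbf{0}$ for some pair of consecutive jump instants $t'<t''$.
\end{enumerate}
\end{proposition}

\begin{proof}
The conclusion of Prop. \ref{pr:sd} survives uniformly small changes of $b$ and $g$. So the entries of $b(t)$ and $g(h-t)$ may be taken to be polynomials multiplied by $e^{-t}$. Then there are realizations, with $H_1$ and $H_2$ Hurwitz,
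\[
C_1e^{H_1t}B_1=b(t),\qquad C_2e^{H_1t}B_1=e^{h-t}F,\qquad C_3e^{H_2t}B_2=g(h-t).
\]
Consider the controller
\[
\dot\zeta_1=H_1\zeta_1,\quad \dot\zeta_2=H_2\zeta_2+B_2y,\quad u=C_1\zeta_1,\qquad \zeta_1^+=B_1(C_2\zeta_1+C_3\zeta_2),\quad \zeta_2^+=0 .
\]
Under jumps of period $h$ it reproduces \eqref{eq:sd}, where $\xi_k$ is the value of $C_2\zeta_1+C_3\zeta_2$ just before a jump.

Between jumps, $\mathbf{s}=(\x_g,\zeta_1,\zeta_2)$ satisfies equations $\dot{\mathbf{s}}=\bar A\mathbf{s}$, $y=\bar C\mathbf{s}$. Take $\kappa>\max_{\mathcal{G}}\|\bar A\|$ and append the states
\[
\dot o_0=-\kappa o_0+y,\qquad \dot o_i=-\kappa o_i+o_{i-1}\quad(1\leq i\leq l),
\]
which are set to zero at every jump. Put $\Omega=(\bar A+\kappa I)^{-1}$. At a time $\Delta>0$ after a jump, and starting from $\mathbf{s}_0$,
\begin{equation}
o_i=\int_0^\Delta\frac{(\Delta-t)^i}{i!}e^{-\kappa(\Delta-t)}y(t)\,dt
=\bar C\Big(\Omega^{i+1}e^{\bar A\Delta}-e^{-\kappa\Delta}\sum_{k=0}^i\frac{\Delta^k}{k!}\Omega^{i+1-k}\Big)\mathbf{s}_0 .
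\label{eq:mom}
\end{equation}
For each $i\geq0$ the right side is a fixed polynomial in $\Delta$, $e^{-\kappa\Delta}$ and the entries of $\bar C$, $\Omega$, $e^{\bar A\Delta}$ and $\mathbf{s}_0$. Regard these quantities as independent variables. By Hilbert's basis theorem there is $l$ such that the polynomials with $i\leq l$ generate the ideal generated by all of them. This $l$ depends neither on $G$ nor on $\Delta$. If $o_0=\cdots=o_l=0$, then all the integrals in \eqref{eq:mom} vanish, and $y\equiv0$ on $[0,\Delta]$ by the Weierstrass theorem.

Let $\x_c=(\zeta_1,\zeta_2,o_0,\ldots,o_l)$. Then $A_c$ is Hurwitz, and $y$ does not influence $u$ during flows. Case (a) follows from Prop. \ref{pr:sd}, since the $o_i$ are stable filters that feed nothing back. In case (b), $y\equiv0$ on $(t',t'')$. There $\dot{\x}_c=A_c\x_c$ with a zero final value, so $\x_c\equiv\mathbf{0}$ and $u\equiv0$. Thus $\x_g$ lies in the unobservable subspace of $(A_g,C_g)$. Afterwards $\x_c$ stays at zero and $\x_g$ moves freely in that subspace, whatever the jump instants are. It tends to zero by detectability. $\Box$
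\end{proof}

\subsection{A reset controller that forces its own zero crossings}\label{sec:ctrl}
Return to the family \eqref{eq:G}. Let $\tau^\star=h^\star$, fix $h=\tau_m\in(0,\tau^\star]$, and take the controller \eqref{eq:imp}, of order $n_c$. Only one parameter remains to be chosen, a frequency $\omega\geq1$.

Let $\mathbf{a}=(a_1,\ldots,a_{mn_c})$ be a vector of complex states, each one standing for two real states. Let $J\x_c\in\mathbb{C}^{mn_c}$ be the vector that repeats each component of $\x_c$ exactly $m$ times. Put $\chi=(\x_c,\mathbf{a})$ and $S\chi=(R_c\x_c,J\x_c)$, and let $\ell$ be a further state with the dimension of $\chi$. The complete controller consists of $K_0$, the filter that produces $y$, and the flow equations
\begin{equation}
\begin{array}{ll}
\dot{\x}_c=A_c\x_c+B_cy,\qquad & \dot a_i=\lambda_ia_i,\quad \lambda_i=-1+\mathrm{j}\,i\omega,\\[1mm]
\dot\ell=-\omega\ell, & (1+\partial/\omega)^m\psi=\omega^{-1}\sum_i\re a_i .
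\end{array}
\label{eq:flow}
\end{equation}
The last equation has the states $\psi,\ldots,\partial^{m-1}\psi$, and it expresses $\partial^m\psi$ as a linear function of the controller state. The output is
\begin{equation}
v=K_0e+u,\qquad u=C_c\x_c+\partial^m\psi .
\end{equation}
Flows and jumps are enabled as in \eqref{eq:R}. Besides $q$ and $\tau$, a jump changes only $\chi$ and $\ell$:
\begin{equation}
\chi^+=S\chi+\ell,\qquad \ell^+=(I-S)(S\chi+\ell).
\label{eq:jump}
\end{equation}
This is a reset controller of the form \eqref{eq:R}. Indeed, $\chi_1=S\chi+\ell$, $\chi_2=\chi-\chi_1$ is an invertible linear change of coordinates, in which \eqref{eq:jump} reads $\chi_1^+=\chi_1$, $\chi_2^+=0$.

The design works as follows when $\omega$ is large. The state $\ell$ dies out between jumps, so that \eqref{eq:jump} acts as $\chi^+=S\chi$. Each jump therefore loads the oscillators with the state $\x_c$. They produce a signal $\psi$ of relative size $1/\omega$. Its $m$-th derivative hardly affects $y$, but it dominates $e$, and makes $e$ change sign as soon as the timer allows a jump.

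\section{Stability analysis}

\subsection{Slow and fast variables}
Define
\begin{equation}
\tilde{\x}=\x_g-\sum_{i=1}^{m}A_g^{i-1}B_g\,\partial^{m-i}\psi,\qquad \eta_l=\omega^{1-l}\partial^l\psi\quad(0\leq l<m).
\end{equation}
These variables do not jump. From \eqref{eq:G} and \eqref{eq:markov},
\begin{equation}
\dot{\tilde{\x}}=A_g\tilde{\x}+B_gC_c\x_c+A_g^mB_g\psi+B_w\w,\qquad y=C_g\tilde{\x},\qquad \psi=\eta_0/\omega,
\label{eq:slow}
\end{equation}
\begin{equation}
e=C_e\tilde{\x}+\varPi(\partial)\psi+w_1,\qquad \varPi(s)=\sum_{i=1}^mc_is^{m-i}.
\label{eq:e}
\end{equation}
Let $\X=(\tilde{\x},\x_c)$ and $\Z=(\X,\mathbf{a},\eta,\ell)$. For fixed $\omega$, $\Z$ is related to $\x$ by an invertible matrix that is continuous in $P$. So the two norms are equivalent, uniformly on $\mathcal{P}$.

The vector $\eta$ satisfies $\dot\eta=\omega\big(H\eta+(0,\ldots,0,1)^\top\sum_i\re a_i\big)$, where $H$ is the companion matrix of $(s+1)^m$. Suppose that a flow interval starts with the values $\mathbf{a}^0,\eta^0$. At a time $\theta$ after its start,
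\begin{equation}
\eta_l=\sum_i\re\left[\frac{(\lambda_i/\omega)^l}{(1+\lambda_i/\omega)^m}\,a_i^0e^{\lambda_i\theta}\right]+O\big(e^{-\omega\theta/2}(\|\mathbf{a}^0\|+\|\eta^0\|)\big).
\label{eq:eta}
\end{equation}
The implied constant does not depend on $\omega$. The fractions are also bounded independently of $\omega$, because $|1+\lambda_i/\omega|\geq1$ and $|\lambda_i/\omega|\leq1+mn_c$.

During flows, $\|\mathbf{a}\|$ and $\|\ell\|$ do not increase, $\eta$ is bounded by \eqref{eq:eta}, and $\X$ obeys a linear equation with bounded coefficients, driven by $\eta_0$ and $\w$. The jump map does not depend on $\omega$, and by (S1) there are at most $1+t/h$ jumps up to time $t$. Therefore, for each $L>0$ there is $\gamma_L\geq1$, independent of $\omega$, of $P$ and of the solution, such that
\begin{equation}
\|\Z(t,j)\|\leq\gamma_L\big(\|\Z(0,0)\|+\|\w\|_\infty\big)\qquad\text{for }t\leq L .
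\label{eq:growth}
\end{equation}

\subsection{Contraction and input-to-state stability}

\begin{proposition}\label{pr:half}
For every sufficiently large $\omega$, the following holds for all $P\in\mathcal{P}$. If a solution is defined up to $t=\omega$, with $\Z(0,0)\neq\mathbf{0}$ and $\|\w\|_\infty\leq\|\Z(0,0)\|/\omega$, then $\|\Z(t,j)\|\leq\frac12\|\Z(0,0)\|$ at some $(t,j)$ with $1\leq t\leq\omega$.
\end{proposition}

\begin{proof}
Suppose not. By (S3), along a sequence $\omega\to\infty$ there are plants and solutions $\Z^\omega$ with $\|\Z^\omega(0,0)\|=1$, $\|\w^\omega\|_\infty\leq1/\omega$, and $\|\Z^\omega\|>1/2$ for $1\leq t\leq\omega$. Let $t_k^\omega$ be their jump instants, with $t_0^\omega=0$, and with $t_k^\omega=\infty$ if the $k$-th jump has not occurred by time $\omega$.

({\em The limit trajectory.}) By \eqref{eq:growth} and a diagonal argument, it may be assumed that the plants converge in $\mathcal{P}$, that the initial value of $q$ is fixed, that $t_k^\omega\to t_k\in[0,\infty]$ for each $k$, and that $\Z^\omega(t_k^\omega,k)$ converges whenever $t_k<\infty$. Let $\mathbf{a}^{[k]}$ be the limit of $\mathbf{a}^\omega(t_k^\omega,k)$. By (S1), $t_{k+1}\geq t_k+h$ for $k\geq1$.

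The signals $\psi^\omega=\eta_0^\omega/\omega$ and $\w^\omega$ tend to zero uniformly on bounded time intervals. By \eqref{eq:slow}, on each flow interval $\X^\omega$ converges to a solution $\X=(\tilde{\x},\x_c)$ of
\begin{equation}
\dot{\tilde{\x}}=A_g\tilde{\x}+B_gC_c\x_c,\qquad \dot{\x}_c=A_c\x_c+B_cC_g\tilde{\x},
\label{eq:limit}
\end{equation}
for the limit plant. The convergence is locally uniform, and includes the values at finite endpoints. For $k\geq2$, the $k$-th jump follows a flow of length at least $h$, so just before it $\ell^\omega=O(e^{-\omega h})$. Thus \eqref{eq:jump} gives
\begin{equation}
\x_c(t_k^+)=R_c\x_c(t_k^-),\qquad \mathbf{a}^{[k]}=J\x_c(t_k^-)\qquad(k\geq2,\ t_k<\infty).
\label{eq:limjump}
\end{equation}
At a fixed $t\in(t_k,t_{k+1})$, both $\ell^\omega$ and the last term of \eqref{eq:eta} tend to zero. Hence there is a constant $c$ such that
\begin{equation}
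\|\X(t)\|+c\,e^{-(t-t_k)}\|\mathbf{a}^{[k]}\|\geq\tfrac12\qquad\text{for all }k\text{ and all }t\in(t_k,t_{k+1})\text{ with }t\geq1 .
\label{eq:lower}
\end{equation}
It will be shown that the left side tends to zero as $t\to\infty$.

({\em Forced zero crossings.}) The key fact is that
\begin{equation}
k\geq2,\quad t_k<\infty,\quad \x_c(t_k^-)\neq\mathbf{0}\quad\Longrightarrow\quad t_{k+1}=t_k+h .
\label{eq:lock}
\end{equation}
By \eqref{eq:e}, \eqref{eq:eta} and \eqref{eq:growth}, for $\theta\in[h,h+1]$ and as long as the flow lasts,
\[
e^\omega(t_k^\omega+\theta)=e^{-\theta}f(\theta)+O(1),\qquad f(\theta)=\sum_i\re\big(f_i\,e^{\mathrm{j}\,i\omega\theta}\big),\qquad f_i=\frac{\varPi(\lambda_i)\,a_i^\omega(t_k^\omega,k)}{\omega\,(1+\lambda_i/\omega)^m}.
\]
Here $e^\omega$ is the error signal of the solution, and the transient in \eqref{eq:eta} contributes only $O(\omega^me^{-\omega h/2})$.

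By \eqref{eq:limjump} there are $m$ indices $i$ for which $a_i^\omega(t_k^\omega,k)$ has a nonzero limit. The polynomial $z\mapsto\varPi(\omega z)$ has degree less than $m$. By \eqref{eq:markov}, one of its coefficients has modulus at least $c_\star\omega^{m-n_0}=c_\star\omega^2$. The $m$ nodes $\lambda_i/\omega$ are bounded, and their mutual distances are at least $1$. By Lagrange interpolation, $|\varPi(\lambda_i)|\geq c'\omega^2$ at one of them, with $c'>0$ independent of $\omega$. Consequently $\max_i|f_i|\to\infty$.

The function $f$ has period $2\pi/\omega$ and zero mean. So $|f_i|$ is at most twice the mean of $|f|$, which equals four times the mean of the positive part of $f$, and also of its negative part. Thus $\max f$ and $-\min f$ are both at least $\frac14\max_i|f_i|$. If the flow lasted until $\theta=h+2\pi/\omega$, then for large $\omega$ the error would be positive on one subinterval of $(h,h+2\pi/\omega)$ and negative on another. This contradicts (S2). Hence $h\leq t_{k+1}^\omega-t_k^\omega\leq h+2\pi/\omega$, which proves \eqref{eq:lock}.

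({\em Infinitely many jumps.}) Assume that every $t_k$ is finite. By \eqref{eq:limit} and \eqref{eq:limjump}, from the second jump on $\X$ is a trajectory of $G$ with the controller \eqref{eq:imp}. If $\x_c(t_k^-)=\mathbf{0}$ for some $k\geq3$, then case (b) of Prop. \ref{pr:imp} applies. Otherwise case (a) applies, by \eqref{eq:lock}. In both cases $\X\to\mathbf{0}$, and then $\mathbf{a}^{[k]}\to\mathbf{0}$ by \eqref{eq:limjump}. This contradicts \eqref{eq:lower}.

({\em Finitely many jumps.}) Assume that $t_k<\infty=t_{k+1}$ for some $k\geq0$. Let $\phi\geq0$ be smooth, with compact support in $(t_k+h,\infty)$. By (S2), $\int q\,e^\omega\phi\,dt\leq0$ for large $\omega$. Integrating by parts,
\[
\int\phi\;\varPi(\partial)\psi^\omega\,dt=\int\psi^\omega\;\varPi(-\partial)\phi\,dt\longrightarrow0 .
\]
It follows from \eqref{eq:e} that $qC_e\tilde{\x}(t)\leq0$ for all $t>t_k+h$.

Since $C_ce^{A_ct}B_c\equiv0$, the eigenvalues of \eqref{eq:limit} are those of $A_g$ and $A_c$, and none is in $[0,\infty)$. Unless $C_e\tilde{\x}$ vanishes identically after $t_k$, it has the form $t^le^{\mu t}(f_0(t)+o(1))$, with $\mu$ real and $f_0$ a nonzero real almost periodic trigonometric polynomial. If $\mu\geq0$, then $\mu$ is not an eigenvalue and $f_0$ has zero mean. Then $\liminf f_0<0<\limsup f_0$ as $t\to\infty$, which is incompatible with the constant sign. Therefore $C_e\tilde{\x}\to0$.

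The input $C_c\x_c(t)=C_ce^{A_c(t-t_k)}\x_c(t_k^+)$ also tends to zero. Since $(A_g,C_e)$ is detectable, $\tilde{\x}\to\mathbf{0}$. Then $\x_c\to\mathbf{0}$, because $A_c$ is Hurwitz. This again contradicts \eqref{eq:lower}. $\Box$
\end{proof}

\begin{pot}
Take the controller of Section \ref{sec:ctrl}, with $\omega$ fixed according to Prop. \ref{pr:half}. Given a solution, define hybrid times $s_0=(0,0),s_1,\ldots$ as follows, for as long as the solution lasts at least $\omega$ units of time beyond $s_i$. If $\|\Z(s_i)\|>\omega\|\w\|_\infty$, apply Prop. \ref{pr:half} to the solution restarted at $s_i$. It gives $s_{i+1}$, between $1$ and $\omega$ units of time later, with $\|\Z(s_{i+1})\|\leq\frac12\|\Z(s_i)\|$. Otherwise, take $s_{i+1}$ exactly $\omega$ units later and use \eqref{eq:growth}. By induction,
\[
\|\Z(s_i)\|\leq2^{-i}\|\Z(0,0)\|+\gamma_\omega(\omega+1)\|\w\|_\infty .
\]
Every $(t,j)$ in the domain follows some $s_i$ by at most $\omega$ units of time, and then $i\geq t/\omega-1$. One more use of \eqref{eq:growth}, and the equivalence of the norms of $\Z$ and $\x$, give \eqref{eq:iss} with $\alpha=(\ln2)/\omega$. $\Box$
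\end{pot}

\section{Reset control versus linear control}

\subsection{Limitations that are overcome}
An {\em interval plant} is a family of strictly proper transfer functions, with monic denominators of a fixed degree, whose remaining coefficients range independently over compact intervals. It is realized in controllable canonical form.

\begin{corollary}\label{co:convex}
Let $\mathcal{P}$ be admissible, and let the set of polynomial pairs $(\nu_P,\delta_P)$ be convex. Then statement (iv) of Theorem \ref{th:main} holds. In particular, it holds for:
\begin{enumerate}
\item every interval plant in which no member has a zero numerator or a pole-zero cancellation in $\mathbb{C}_+$;
\item the family $\{(A_p,kB_p,C_p):k_1\leq k\leq k_2\}$, for every stabilizable and detectable plant with a nonzero transfer function, and all $0<k_1\leq k_2<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
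For $\sigma\geq0$, $\co\mathcal{V}(\sigma)=\mathcal{V}(\sigma)$, and this set does not contain $\mathbf{0}$ by admissibility. $\Box$
\end{proof}

\begin{example}
Consider $P_k(s)=k(s-z)/(s^2-1)$, with $z>1$. An LTI controller can stabilize all the plants with $k\in[1,\bar k]$ only if $\bar k\leq z^2$ (\cite{Tannenbaum}, \cite[Ch. 11]{DFT}). For $z=1.1$ this allows a gain variation of at most $21\%$. By Corollary \ref{co:convex}, a stabilizing reset controller exists for every $\bar k$.

The two classes of controllers already differ for three plants, as a classical argument shows (see \cite{Blondel} for arguments of this kind). If an LTI controller $K$ stabilizes $P_1$, $P_2$ and $P_3$, then $KP_1$ omits the values $-1$, $-1/2$ and $-1/3$ in the open right half-plane. It also has a pole at $1$ and a zero at $z$. By Montel's theorem, the meromorphic functions that omit three given values are equicontinuous at $1$ in the chordal metric. So no such $K$ exists when $z$ is close enough to $1$.
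\end{example}

For a finite admissible family with rational data, condition (iii) is a first-order statement about real numbers. Thus the existence of a stabilizing reset controller can be decided by an algorithm, one pair of plants at a time, although no bound is placed on the controller order.

\subsection{Limitations that remain}
By Theorem \ref{th:main}, resetting does not enlarge the set of pairs of plants that can be stabilized. The real axis also determines the best decay rate.

\begin{corollary}\label{co:rate}
Let $\mathcal{P}$ be a compact family of minimal plants of order $n_p\geq1$, and let $\sigma^\star=\sup\{\sigma\in\mathbb{R}:\mathbf{0}\in\co\mathcal{V}(\sigma)\}$, with $\sup\emptyset=-\infty$. Call $\alpha\in\mathbb{R}$ achievable if some reset controller, with some $\tau_m>0$ and some $\gamma$, gives $\|\x(t,j)\|\leq\gamma e^{-\alpha t}\|\x(0,0)\|$ for $\w=0$, for all the solutions and all $P\in\mathcal{P}$. Then the supremum of the achievable rates is $-\sigma^\star$.
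\end{corollary}

\begin{proof}
Prop. \ref{pr:nec} gives $\alpha\leq-\sigma^\star$. If $\alpha<-\sigma^\star$, the plants $(A_p+\alpha I,B_p,C_p)$ form an admissible family that satisfies (iii). Take a controller for them from Theorem \ref{th:main}, replace $A_r$ by $A_r-\alpha I$, and apply it to $\mathcal{P}$. Multiplication by $e^{\alpha t}$ preserves the sign of the error. So it maps the solutions of this loop to solutions of the shifted loop, which satisfy \eqref{eq:iss}. $\Box$
\end{proof}

\begin{example}
For the two plants $1/(s-1)$ and $-1/(s+a)$, the only convex combination with a zero numerator is the midpoint, and $\sigma^\star=(1-a)/2$. A common stabilizing reset controller exists exactly when $a>1$, and the supremum of the decay rates is $(a-1)/2$. On the other hand, Prop. \ref{pr:imp} gives a common stabilizer with periodic jumps for every $a$. The obstruction is therefore due to the zero-crossing resetting law.
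\end{example}

\section{Conclusions}
For admissible families of plants, stabilizability by a time-regularized zero-crossing reset controller has been shown to be equivalent to pairwise stabilizability by LTI controllers. Such reset controllers stabilize strictly more families than LTI controllers, and strictly fewer than controllers with a clock. When stabilization is possible, it can be achieved with exponential input-to-state stability with respect to measurement noise and disturbances.

The result concerns what is possible, and it is not a tuning method. No bound has been given for the controller order or for the constant $\gamma$, and the forced oscillation makes the transients large. The controller also depends on $\tau_m$, which it uses as its time base. It remains open whether the same characterization holds without time regularization, or with a single reset state.

\begin{thebibliography}{99}

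\bibitem{BBbook} A. Ba\~nos, A. Barreiro, {\em Reset Control Systems}, Springer, 2012.

\bibitem{BB} A. Ba\~nos, A. Barreiro, Reset control systems: the zero-crossing resetting law, arXiv:2105.13950, 2021.

\bibitem{Beker01} O. Beker, C. V. Hollot, Y. Chait, Plant with integrator: an example of reset control overcoming limitations of linear feedback, IEEE Trans. Automat. Control 46 (2001).

\bibitem{Beker04} O. Beker, C. V. Hollot, Y. Chait, H. Han, Fundamental properties of reset control systems, Automatica 40 (2004).

\bibitem{Blondel} V. Blondel, {\em Simultaneous Stabilization of Linear Systems}, Springer, 1994.

\bibitem{BG} V. Blondel, M. Gevers, Simultaneous stabilizability of three linear systems is rationally undecidable, Math. Control Signals Systems 6 (1993).

\bibitem{BGMR} V. Blondel, M. Gevers, R. Mortini, R. Rupp, Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice, SIAM J. Control Optim. 32 (1994).

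\bibitem{CaiTeel} C. Cai, A. R. Teel, Characterizations of input-to-state stability for hybrid systems, Systems Control Lett. 58 (2009).

\bibitem{Clegg} J. C. Clegg, A nonlinear integrator for servomechanisms, Trans. AIEE, Part II 77 (1958).

\bibitem{DFT} J. C. Doyle, B. A. Francis, A. R. Tannenbaum, {\em Feedback Control Theory}, Macmillan, 1992.

\bibitem{FG} B. A. Francis, T. T. Georgiou, Stability theory for linear time-invariant plants with periodic digital controllers, IEEE Trans. Automat. Control 33 (1988).

\bibitem{GST} R. Goebel, R. G. Sanfelice, A. R. Teel, {\em Hybrid Dynamical Systems: Modeling, Stability, and Robustness}, Princeton University Press, 2012.

\bibitem{HR} I. Horowitz, P. Rosenbaum, Non-linear design for cost of feedback reduction in systems with large parameter uncertainty, Int. J. Control 21 (1975).

\bibitem{Hosseini} S. A. Hosseini, S. H. HosseinNia, Frequency domain stability and convergence analysis for general reset control systems architecture, arXiv:2502.09309, 2025.

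\bibitem{Kabamba} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, IEEE Trans. Automat. Control 32 (1987).

\bibitem{KPT} P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985).

\bibitem{KH} K. R. Krishnan, I. M. Horowitz, Synthesis of a non-linear feedback system with significant plant-ignorance for prescribed system tolerances, Int. J. Control 19 (1974).

\bibitem{LuoMiller} L. Luo, D. E. Miller, Near optimal LQR performance for uncertain first order systems, Proc. MTNS, 2002.

\bibitem{Miller} D. E. Miller, Near optimal LQR performance for a compact set of plants, IEEE Trans. Automat. Control 51 (2006).

\bibitem{NTZ} D. Ne\v{s}i\'c, A. R. Teel, L. Zaccarian, Stability and performance of SISO control systems with first-order reset elements, IEEE Trans. Automat. Control 56 (2011).

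\bibitem{Prieur} C. Prieur, I. Queinnec, S. Tarbouriech, L. Zaccarian, Analysis and synthesis of reset control systems, Found. Trends Systems Control 6 (2018).

\bibitem{Shakouri} A. Shakouri, M. Heidema, H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010, 2026.

\bibitem{Tannenbaum} A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, Int. J. Control 32 (1980).

\bibitem{VV} M. Vidyasagar, N. Viswanadham, Algebraic design techniques for reliable stabilization, IEEE Trans. Automat. Control 27 (1982).

\bibitem{YBL} D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica 10 (1974).

\bibitem{Zhao} G. Zhao, D. Ne\v{s}i\'c, Y. Tan, C. Hua, Overcoming overshoot performance limitations of linear systems with reset control, Automatica 101 (2019).

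\end{thebibliography}

\end{document}
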